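# On the margins that identify every Archimedean copula in bivariate competing risks models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two competing risks with known margins and an Archimedean copula whose generator is completely unspecified. We determine all pairs of such copulas that the observations cannot distinguish, and deduce a necessary and sufficient condition on the margins for the strict Archimedean class to be identifiable. For regular margins, the condition is that the distribution functions meet or have upper tails of different order. In shared frailty models, identification can fail only if the time and the cause of failure are independent and the logarithms of the two cause probabilities have a rational ratio. If the cause is not recorded, no smooth margins that meet only finitely often identify the class.

## 1 Introduction

Consider a machine that stops as soon as one of two components fails, and let $X$ and $Y$ be the lifetimes of the components. An inspection reveals when the machine stopped and which component was responsible, that is,
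$$Z:=X\wedge Y\quad\text{and}\quad\Delta:=\mathbf 1_{X\le Y}.$$
The margins $F_X$ and $F_Y$ may be known from separate tests. What remains to be identified is then the copula $C$ of $(X,Y)$.

Tsiatis (1975) showed that the law of $(Z,\Delta)$ does not determine that of $(X,Y)$, and Crowder (1991) showed that this persists when the margins are given. Schwarz, Jongbloed and Van Keilegom (2013) observed that the data describe $C$ and its first derivatives along the curve
$$\Psi=(F_X(t),F_Y(t))_{t\in\mathbb R}.$$
They identified many one-parameter Archimedean families in this way. Using a result of Wysocki (2012), they also identified the nonparametric class of strict generators with $\varphi'(1-)<0$, provided that $F_X=F_Y$. For equal margins the problem is that of recovering a generator from a diagonal section, for which upper tail independence is known to suffice (Frank's condition; see Erdely et al., 2014).

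The closest later work is that of Jimenez and Laverny (2026). They allow unequal margins, which may even be unknown within parametric families, and identify nonstrict generators with $\varphi'(1-)<0$. Their argument rests on the Cauchy equation restricted to a curve, for which uniqueness under regularity at the origin goes back to Zdun (1972); see also Sablik (1990). For equal margins they give a log-periodic counterexample without the slope condition.

Tedesco (2026) studies a different model, with unknown margins and an excluded covariate. For a categorical covariate he uses the same slope condition and an invariance of the ratio of the derivatives of two generators, a device that we use too. He also constructs a log-periodic counterexample, and shows for proportional overall hazards that a third group with an incommensurable period removes it.

With known margins, the approach has thus been to restrict the generator until it becomes identifiable. We leave the generator free and ask *for which margins every Archimedean copula is identified*. It turns out that equal margins are an unfavourable case. For two different exponential margins, for example, no condition on the generator of $C$ is needed.

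In Section 2 we describe exactly which Archimedean copulas give the same observations. No smoothness or tail condition is imposed. We then derive the criteria on the margins and treat frailty models. Section 3 shows that these results depend on observing $\Delta$, so they cannot be obtained from the values of $C$ on $\Psi$ alone. Section 4 discusses what remains open.

## 2 Known margins

Throughout, $F_X$ and $F_Y$ are continuous and have the same interval as their support. Then $\Psi$ is the graph of the increasing homeomorphism $\psi=F_Y\circ F_X^{-1}$ of $[0,1]$.

A *generator* is a continuous, convex, strictly decreasing function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. We write $\varphi'$ for its right derivative and put $L:=\varphi(0)$. The associated copula
$$C(u,v)=\varphi^{-1}\big((\varphi(u)+\varphi(v))\wedge L\big)$$
is *strict* if $L=\infty$. Two generators give the same copula if and only if they are proportional (Nelsen, 2006).

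Two Archimedean copulas are *equivalent* if they yield the same law of $(Z,\Delta)$. We call $C$ *identified* if no other Archimedean copula is equivalent to it. A class is *identifiable* if no two distinct members are equivalent.

Let $\delta(u):=C(u,\psi(u))$ and $u_*:=\max\{u:\delta(u)=0\}$. Then $\delta$ maps $[u_*,1]$ homeomorphically onto $[0,1]$, and $u_*=0$ exactly when $C$ is strict. The distribution function of $Z$ is $F_X+F_Y-\delta\circ F_X$, so knowing it amounts to knowing $\delta$. In particular, a strict copula can be equivalent only to a strict one.

For $s\in(0,L)$, let $u$ solve $\varphi(\delta(u))=s$, and put
$$a(s):=\varphi(u),\qquad b(s):=\varphi(\psi(u)).$$
These functions are positive, continuous and strictly increasing, and $a(s)+b(s)=s$. The iterates of $a$ therefore tend to zero.

Given a second copula $\tilde C$ with generator $\tilde\varphi$, define on $(0,L)$
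$$g:=\tilde\varphi\circ\varphi^{-1},\qquad R:=(\tilde\varphi'/\varphi')\circ\varphi^{-1}.$$
The function $R$ is positive, left-continuous and of locally bounded variation, and $g(s)=\int_0^sR$. We have $C=\tilde C$ if and only if $g$ is linear.

**Lemma 2.1.** *The copulas $C$ and $\tilde C$ yield the same law of $Z$ if and only if*
$$g=g\circ a+g\circ b\quad\text{on }(0,L).\tag{2.1}$$
*They are equivalent if and only if*
$$R=R\circ a=R\circ b\quad\text{on }(0,L).\tag{2.2}$$

*Proof.* Equation (2.1) says that $\tilde\delta=\delta$ on $(u_*,1)$. By continuity and monotonicity, the equality then holds everywhere. This proves the first claim. Since $ds=da+db$, equation (2.1) can be written as
$$(R-R\circ a)\,da+(R-R\circ b)\,db=0.\tag{2.3}$$

Let $U=F_X(X)$ and $V=F_Y(Y)$. The right partial derivative of $C$ gives $P[V\le v\mid U=u]$. It equals $\varphi'(u)/\varphi'(C(u,v))$ where $C>0$, and it vanishes in the interior of the zero set. For $u>u_*$, it has a jump at $v=\psi(u)$ only if $\varphi'$ jumps at $\delta(u)$, which happens for at most countably many $u$. Hence $P[X=Y]=0$ and
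$$P[Z\in dz,\Delta=1]=\big(1-\gamma(F_X(z))\big)\,dF_X(z),\qquad \gamma(u):=\frac{\varphi'(u)}{\varphi'(\delta(u))}\mathbf 1_{u>u_*}.$$
By right-continuity of $\gamma$ on $(u_*,1)$, equivalence therefore means that (2.3) holds and $R=R\circ a$. These two conditions follow from (2.2). Conversely, they give $(R-R\circ b)\,db=0$. As $db$ charges every interval and $R$ is left-continuous, (2.2) follows. ∎

**Remark 2.2.** It is often the survival copula that is taken to be Archimedean. We have
$$P[X\wedge Y\in dz,\Delta=1]+P[X\vee Y\in dz,\Delta=0]=dF_X(z),$$
and similarly for $F_Y$. So the laws of $(X\wedge Y,\Delta)$ and $(X\vee Y,\Delta)$ determine each other. All results below thus apply to survival copulas on replacing $(X,Y)$ by $(-X,-Y)$. The curve becomes $(1-F_X,1-F_Y)$, and upper tails become lower tails.

### 2.1 Equivalent copulas

A *type* is a pair $(p,q)$ of coprime positive integers. To each type we attach the root $\rho\in[1/2,1)$ of
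$$\rho^p+\rho^q=1.$$
A number $\alpha\in(0,1)$ equals $\rho^p$ if and only if $\log\alpha/\log(1-\alpha)=p/q$. In particular, $\rho^p$ determines the type.

Given a type, put $A:=\rho^{-p}a$ and $B:=\rho^{-q}b$, and let $I(s)$ be the open interval with end points $A(s)$ and $B(s)$. Since $s=\rho^pA(s)+\rho^qB(s)$, either $s\in I(s)$ or $A(s)=B(s)=s$. The *resonance set* is
$$E:=\{c>0:\ c\rho^n\notin I(s)\text{ for all }n\in\mathbb Z,\ s\in(0,L)\}.$$
It is closed in $(0,\infty)$ and satisfies $\rho E=E$. Moreover,
$$a(c)=\rho^pc,\qquad b(c)=\rho^qc\qquad\text{for }c\in E\cap(0,L).\tag{2.4}$$
For strict $C$, the monotonicity of $A$ and $B$ gives a converse: $c\in E$ if and only if $\Psi$ passes through all the points
$$\big(\varphi^{-1}(c\rho^{n+p}),\ \varphi^{-1}(c\rho^{n+q})\big),\qquad n\in\mathbb Z.\tag{2.5}$$

Although the curve is arbitrary, every failure of identification has this arithmetic form.

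**Theorem 2.3.** *Two distinct Archimedean copulas $C$ and $\tilde C$ are equivalent if and only if, for some type, $g$ extends to a function on $(0,\infty)$ that satisfies $g(\rho s)=\rho g(s)$ and is affine on each component of $(0,\infty)\setminus E$.*

*Proof.* Suppose that $g$ has such an extension, so that $R(\rho s)=R(s)$. If $I(s)$ is empty, (2.2) holds at $s$. Otherwise the closure of $I(s)$ is covered by the intervals $I(s')$ with $s'$ near $s$, because $A$ and $B$ are continuous and strictly increasing. This closure therefore misses $E$. Hence $R(A(s))=R(s)=R(B(s))$, which is again (2.2).

Conversely, suppose that (2.2) holds and that $R$ is not constant. Let $K\ne\emptyset$ be the set of points of $(0,L)$ having no neighbourhood on which $R$ is constant. Call $D\subset(0,L)$ *invariant* if
$$s\in D\iff a(s)\in D\iff b(s)\in D\qquad\text{for all }s\in(0,L).$$
Both $a$ and $b$ are increasing homeomorphisms of $(0,L)$ onto initial subintervals, and both preserve $R$. Thus $K$ is invariant.

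*Step 1: discrete invariant sets.* For $\ell<m$, let $D_{\ell,m}$ consist of the points
$$\inf\{w\in(t,L):R(w)>m\},$$
where $t$ runs through the points with $R(t)<\ell$ for which this set is nonempty. The set $D_{\ell,m}$ is contained in $K$, and it is invariant for the same reason as $K$.

If $s<s'$ belong to $D_{\ell,m}$, there is $w\in[s,s')$ with $R(w)>m$, and the point $t'$ defining $s'$ must lie in $[w,s']$. So $R$ has variation at least $m-\ell$ on $[s,s']$. Consequently $D_{\ell,m}$ is locally finite in $(0,L)$.

Form the same sets for $-R$, and let $\mathcal D$ be the family of all nonempty finite unions of sets of either kind. Whenever $t<w$ and $R(t)\ne R(w)$, some member of $\mathcal D$ meets $[t,w]$. The union of $\mathcal D$ is therefore dense in $K$.

*Step 2: a recurrence.* Let $D\in\mathcal D$. Being invariant, $D$ accumulates at zero. Enumerate it in decreasing order as $(s_n)$, indexed by $\mathbb N$ or $\mathbb Z$. The maps $a$ and $b$ send consecutive points of $D$ to consecutive points of $D$. Hence there are a type $(p,q)$ and an integer $j\ge1$ such that $a(s_n)=s_{n+jp}$ and $b(s_n)=s_{n+jq}$ for all $n$. Using (2.1), we obtain
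$$s_n=s_{n+jp}+s_{n+jq},\qquad g(s_n)=g(s_{n+jp})+g(s_{n+jq}).$$
Lemma A.1 gives $s_{n+j}=\rho s_n$ and $g(s_{n+j})=\rho g(s_n)$.

In particular, $a(s)/s=\rho^p$ on $D$. Since $\mathcal D$ is closed under finite unions, the type does not depend on $D$. By density,
$$\rho s\in K,\qquad A(s)=B(s)=s,\qquad g(\rho s)=\rho g(s)\qquad\text{for all }s\in K.\tag{2.6}$$

*Step 3: $K\subset E$.* Put $K^*:=\bigcup_{n\in\mathbb Z}\rho^nK$. We claim that if $c\in K^*$ and $c\le A(s)\vee B(s)$ for some $s$, then $c\in K$.

By induction it is enough to treat the case $\rho c\in K$. Say $c\le A(s)$. Then $\rho^pc\in K$ and $\rho^pc\le a(s)$, so $\rho^pc=a(s')$ for some $s'$. Invariance gives $s'\in K$, and (2.6) gives $s'=c$. This proves the claim.

As $s\le A(s)\vee B(s)$, it follows that $K^*\cap(0,L)=K$. It also follows that a point $c\in K^*\cap I(s)$ would satisfy $A(c)=B(c)=c$. By monotonicity we would then have both $s<c$ and $s>c$. Thus $K^*\subset E$.

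*Step 4: the extension.* Fix $c_0\in K$. The function $g(\rho s)-\rho g(s)$ vanishes on $K$. It is affine on each component of $(0,L)\setminus K$, because $K^*\cap(0,L)=K$. As $K$ accumulates at zero, this function vanishes on $(0,c_0]$.

Let $g^*$ be the extension of $g|_{(0,c_0]}$ to $(0,\infty)$ with $g^*(\rho s)=\rho g^*(s)$. It is locally affine outside $K^*\subset E$. By the first paragraph of the proof, its left derivative satisfies $R^*\circ a=R^*$ on $(0,L)$. Since $R^*=R$ near zero, iterating $a$ gives $R^*=R$ on $(0,L)$. So $g^*$ extends $g$. ∎

It remains to decide when $g\circ\varphi$ is convex. Let $\mu$ be the Stieltjes measure of the nondecreasing function $\log|\varphi'\circ\varphi^{-1}|$ on $(0,L)$. Call a locally finite measure on $(0,\infty)$ *periodic* if it is invariant under $s\mapsto\rho s$, and call its value on $[\rho,1)$ its *mass*.

Let $\mu_*$ be the largest periodic measure that is carried by $E$ and is dominated by $\mu$ on $(0,L)$. It exists because such measures have bounded mass and the maximum of two of them is again one.

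**Theorem 2.4.** *There is at most one type with $E\ne\emptyset$. If there is none, $C$ is identified. Otherwise the formula*
$$d\log R=\nu-\mu_*$$
*gives a bijection between the copulas equivalent to $C$ and the periodic measures $\nu\ge0$ on $E$ with the same mass as $\mu_*$. In particular, $C$ fails to be identified if and only if, for some type, $\mu_*\ne0$ and $E\cap[\rho,1)$ has at least two points.*

*Proof.* By (2.4), the $n$-th iterate of $a$ equals $\rho^{pn}c$ at every $c\in E\cap(0,L)$. If two types have nonempty resonance sets, both sets accumulate at zero. The monotonicity of the iterates then forces the two values of $\rho^p$, and hence the types, to agree. If $E=\emptyset$, the function $g$ in Theorem 2.3 is linear.

Otherwise, the conditions on $g$ in that theorem say that $\sigma:=d\log R$ is a periodic signed measure on $E$ with mass zero. Every such $\sigma$ defines $g$ up to a constant factor. The function $g\circ\varphi$ is a generator exactly when $\mu+\sigma\ge0$ on $(0,L)$, that is, when the negative part $\sigma^-$ is dominated by $\mu$ there. Since $\sigma^-$ is periodic and carried by $E$, this means $\sigma^-\le\mu_*$. Equivalently, $\nu:=\mu_*+\sigma\ge0$. ∎

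**Corollary 2.5.** *Each of the following conditions implies that $C$ is identified.*

1. *The ratio $(1-F_X)/(1-F_Y)$ or its reciprocal is unbounded on the interior of the support.*
2. *The map $\psi$ has a fixed point $u\in(0,1)$ with $u\ge u_*$, and its fixed points do not accumulate at $1$.*
3. $\liminf_{u\uparrow1}P[V>u\mid U>u]=0$.

*Proof.* Suppose that $C$ is not identified. Then $E$ contains two distinct geometric progressions of ratio $\rho$, and every $I(s)$ misses both. Hence
$$\sup_s\,\big|\log\big(A(s)/B(s)\big)\big|<\log(1/\rho).\tag{2.7}$$
For $u<v$, convexity gives $1\le(1-u)/(1-v)\le\varphi(u)/\varphi(v)$. So (2.7) excludes condition 1.

At a fixed point as in condition 2 we have $A/B=\rho^{q-p}$, understood as a limit if $u=u_*$. By (2.7), $p=q=1$. By (2.4), the points $\varphi^{-1}(c/2)$ with $c\in E\cap(0,L)$ are then fixed by $\psi$. They accumulate at $1$, which excludes condition 2.

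Finally, let $m>0$ be the mass of $\mu_*$. The left derivative of the concave function $f=1-\varphi^{-1}$ satisfies $f'(s/2)\ge f'(\rho s)\ge e^mf'(s)$. Integration gives $2f(s/2)\ge e^mf(s)$. For $s=2\varphi(u)<L$ we obtain
$$P[V>u\mid U>u]=2-\frac{f(s)}{f(s/2)}\ge2-2e^{-m},$$
which excludes condition 3. ∎

Condition 1 does not involve the copula. In condition 2, the inequality $u\ge u_*$ is automatic if $C$ is strict. It is also automatic if $u\ge1/2$, because $C(u,v)\ge u+v-1$. Condition 3 holds whenever $\varphi'(1-)<0$, and so it contains Theorem 2.3 of Schwarz et al. (2013).

### 2.2 Criteria on the margins

For the strict class, the generator can be eliminated from the criterion.

**Theorem 2.6.** *The class of strict Archimedean copulas fails to be identifiable if and only if there are a type $(p,q)$ and a strictly increasing sequence $(u_n)_{n\in\mathbb Z}$ with limits $0$ and $1$ such that, with $d_n:=u_{n+1}-u_n$,*
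$$\psi(u_{n+2p})=u_{n+2q}\ \text{ for all }n,\qquad\inf_n\frac{d_{2n+1}}{d_{2n}}\cdot\inf_n\frac{d_{2n+2}}{d_{2n+1}}>\rho.$$

*Proof.* Denote the two infima by $m_0$ and $m_1$. Suppose first that two distinct strict copulas are equivalent. By Theorem 2.3, $E$ is nonempty and $g(s)/s$ is not constant on it, since $g$ would otherwise be linear. Choose $c>c'>\rho c$ in $E$ with $g(c')/g(c)\ne c'/c$, and put
$$u_{2n}:=\varphi^{-1}(\rho^nc),\qquad u_{2n+1}:=\varphi^{-1}(\rho^nc').$$
The condition on $\psi$ follows from (2.5).

The decrements $e_n:=\varphi(u_n)-\varphi(u_{n+1})$ satisfy
$$\frac{e_{2n+1}}{e_{2n}}=\kappa:=\frac{c'-\rho c}{c-c'},\qquad\frac{e_{2n+2}}{e_{2n+1}}=\frac\rho\kappa.$$
By convexity, $e_n/d_n$ is nonincreasing, so $m_0\ge\kappa$ and $m_1\ge\rho/\kappa$. The same argument for $\tilde\varphi$ gives these inequalities with a number $\tilde\kappa\ne\kappa$. Hence $m_0m_1>\rho$.

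Conversely, let such a sequence be given. For $\kappa\in[\rho/m_1,m_0]$, let $\varphi_\kappa$ be the piecewise linear function with nodes $u_n$, limit zero at $1$, and decrements $e_{2n}=\rho^n$ and $e_{2n+1}=\kappa\rho^n$. It is a strict generator, and $\varphi_\kappa(u_{n+2})=\rho\varphi_\kappa(u_n)$.

Take two different values of $\kappa$. The corresponding $g$ is piecewise linear but not linear, and it satisfies $g(\rho s)=\rho g(s)$. Its nodes belong to $E$ by (2.5). Theorem 2.3 shows that the two copulas are equivalent. ∎

Before specialising to regular margins, we treat a family in which the arithmetic is explicit.

**Proposition 2.7.** *Let $\varphi_0$ be a generator with $\varphi_0\circ\psi=\Lambda\varphi_0$. Let $\theta>1$ and $\alpha:=1/(1+\Lambda^\theta)$. The copula generated by $\varphi_0^\theta$ is identified if and only if $\log\alpha/\log(1-\alpha)$ is irrational.*

*Proof.* Here $a(s)=\alpha s$. If the ratio is irrational, $E$ is empty for every type by (2.4). If it equals $p/q$, then $E=(0,\infty)$ for that type. Writing $s=\varphi_0^\theta$, we have $|(\varphi_0^\theta)'|=\theta s^{1-1/\theta}|\varphi_0'|$. Hence $\mu_*\ge(1-1/\theta)\,ds/s$, and Theorem 2.4 applies. ∎

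**Theorem 2.8.** *Suppose that the margins have continuous positive densities on the interior of their support, and that this interval splits into finitely many intervals on each of which $f_Y/f_X$ is strictly monotonic. Then the class of strict Archimedean copulas is identifiable if and only if at least one of the following holds:*

1. *$F_X(t)=F_Y(t)$ at some interior point $t$ of the support;*
2. *$f_Y/f_X$ tends to $0$ or $\infty$ at the upper end of the support.*

*Proof.* Since $\psi'=(f_Y/f_X)\circ F_X^{-1}$, the map $\psi$ has finitely many fixed points. Sufficiency thus follows from Corollary 2.5 and l'Hôpital's rule.

Suppose that both conditions fail. Exchanging $X$ and $Y$ if necessary, we have $\psi(u)>u$ on $(0,1)$ and $0<\psi'(1-)<\infty$. We construct a generator as in Proposition 2.7.

Let $\eta:=d\log\psi'$ and fix $w\in(0,1)$. Then $\eta^-([w,1))<\infty$. Also $\eta^+((0,w))<\infty$: near zero, either $\psi'$ is decreasing, or it is increasing and $\psi'(0+)\ge1$.

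The intervals $\psi^j(J)$, where $J:=[w,\psi(w))$ and $j\in\mathbb Z$, partition $(0,1)$. For Borel sets $N\subset J$, put $\eta_j(N):=\eta(\psi^j(N))$. Then
$$\tau_0:=\sum_{j\ge0}\eta_j^-+\sum_{j<0}\eta_j^+$$
is a finite measure on $J$. Extend it to a locally finite atomless measure $\tau$ on $(0,1)$ by the rule $\tau(\psi(N))=\tau(N)+\eta(N)$. For $n\ge1$, its restrictions to $\psi^n(J)$ and $\psi^{-n}(J)$, pulled back to $J$, are
$$\tau_0+\sum_{0\le j<n}\eta_j\qquad\text{and}\qquad\tau_0-\sum_{-n\le j<0}\eta_j.$$
Both are nonnegative.

Let $T$ be a continuous nondecreasing function with $dT=\tau$. Then $\varphi_0(u):=\int_u^1e^{-T}$ is a generator. By construction, $T\circ\psi-T-\log\psi'$ is constant, so $\varphi_0\circ\psi=\Lambda\varphi_0$ for some $\Lambda>0$. As $\psi(u)>u$, we have $\Lambda<1$, and therefore $\varphi_0(0)=\infty$. The ratio in Proposition 2.7 is continuous and strictly monotonic in $\theta$, so it is rational for some $\theta>1$. ∎

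**Example 2.9.** Let the margins be two different members of one of the exponential, Weibull, gamma, normal or lognormal families. Condition 1 of Corollary 2.5 holds, so every Archimedean copula, strict or not, is identified. For two logistic margins that differ by a shift, Theorem 2.8 shows that the strict class is not identifiable.

**Example 2.10.** Let the margins be exponential with rates $1$ and $2$, and let the *survival* copula be Gumbel with parameter $\theta>1$. Proposition 2.7 applies with $\varphi_0=-\log$ and $\Lambda=2$. The copula is identified if and only if
$$\frac{\log(1+2^\theta)}{\log(1+2^{-\theta})}\notin\mathbb Q.$$
The exceptional parameters form a countable dense subset of $(1,\infty)$. The type $(3,1)$, for instance, gives $\theta\approx1.103$.

### 2.3 Frailty copulas

In a shared frailty model, the survival copula is Archimedean and $\varphi^{-1}$ is the Laplace transform of a positive random variable. The slope condition $\varphi'(1-)<0$ then becomes the finite mean assumption of Elbers and Ridder (1982). The next result replaces it by a condition on the observable law.

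**Theorem 2.11.** *Suppose that two distinct Archimedean survival copulas with generators that are real analytic on $(0,1)$, such as two frailty copulas, are equivalent. Then $Z$ and $\Delta$ are independent, and*
$$\frac{\log P[\Delta=1]}{\log P[\Delta=0]}\in\mathbb Q.$$
*Every positive rational number occurs in this way for two frailty copulas and exponential margins.*

*Proof.* The function $g$ is analytic and not linear, and $g(0+)=0$, so it is affine on no interval. Theorem 2.3 gives $E=(0,\infty)$ for some type, and thus $a(s)=\rho^ps$.

Put $s(t):=\varphi(1-F_X(t))+\varphi(1-F_Y(t))$. As long as $s(t)<L$, we have $P[Z>t]=\varphi^{-1}(s(t))$. The conditional distribution in the proof of Lemma 2.1 gives
$$P[Z\in dt,\Delta=1]=\gamma(1-F_X(t))\,dF_X(t)=\frac{d\,a(s(t))}{|\varphi'(\varphi^{-1}(s(t)))|}=\rho^p\,P[Z\in dt].$$
This proves the first claim.

For the second, fix a type. Take exponential margins with rates $\rho^{p/2}$ and $\rho^{q/2}$, and the stable frailty $\varphi^{-1}(s)=e^{-\sqrt s}$. Then $a(s)=\rho^ps$ and $E=(0,\infty)$. With $\beta:=2\pi/\log\rho$, let $\tilde\varphi^{-1}:=e^{-M}$, where
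$$M(s):=\int_0^\infty(1-e^{-sx})\,\frac{1+\cos(\beta\log x)}{x^{3/2}}\,dx=\sqrt s\,\Big(2\sqrt\pi+\operatorname{Re}\frac{\Gamma(\frac12+i\beta)}{\frac12-i\beta}\,s^{-i\beta}\Big).$$
The function $e^{-M}$ is the Laplace transform of a positive semistable law. Now $g^{-1}=M^2$ commutes with multiplication by $\rho$. It is not linear, because the Gamma function has no zeros. Theorem 2.3 completes the proof. ∎

Independence of $Z$ and $\Delta$ is the Koziol–Green type assumption under which Schwarz et al. (2013) identify a parametric copula together with one unknown margin. With known margins and an unspecified frailty, it is the only situation in which identification can fail.

## 3 Unknown cause of failure

The results on Archimedean copulas with known margins cited in the introduction recover the generator from the law of $Z$ alone. We now show that this is impossible for the whole class when the margins are smooth. In particular, it is impossible for the margins of Example 2.9.

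**Theorem 3.1.** *Suppose that $\psi$ is twice continuously differentiable on $(0,1)$ with $\psi'>0$, and that its fixed points do not accumulate at $1$. Then there are two distinct strict Archimedean copulas that agree on $\Psi$, and hence yield the same law of $Z$.*

*Proof.* Exchanging $X$ and $Y$ if necessary, choose $J=[y_-,y_+]\subset(0,1)$ such that $\psi(u)>u$ on $[y_-,1)$ and $y_-<y_+<\psi(y_-)$. The intervals $J_n:=\psi^n(J)$, $n\ge0$, are disjoint and tend to $1$. We first construct a nonstrict generator $\varphi$ and a perturbation $\chi$ with
$$\chi(\delta(u))=\chi(u)+\chi(\psi(u)),\qquad u_*\le u<1.\tag{3.1}$$

*Step 1: the intervals $J_n$.* For $y\in J$ we shall set
$$\varphi(\psi^n(y)):=f_n(y):=c_ne^{-k_ny},\qquad\chi(\psi^n(y)):=f_n(y)G_n(y).$$
Here $c_n,k_n>0$, and $G_n$ is infinitely differentiable with compact support in the interior of $J$. We require:

- (a) $\|G_n\|_\infty+\|G_n'\|_\infty/k_n<1/2$;
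- (b) for every $\varepsilon\in[0,1]$, the function $\varphi+\varepsilon\chi$ has negative first and positive second derivative on $J_n$;
- (c) the tangent to $\varphi$ at $\max J_n$ reaches zero before $\min J_{n+1}$.

These conditions do not involve $c_n$, and they persist under small $C^2$ changes of $G_n$. For a fixed $G_n$ with $\|G_n\|_\infty<1/2$, they hold for all large $k_n$. Indeed, after division by $f_n$, the two derivatives in (b) are
$$-k_n(1+\varepsilon G_n)(\psi^{-n})'+O(1)\qquad\text{and}\qquad k_n^2(1+\varepsilon G_n)\big((\psi^{-n})'\big)^2+O(k_n).$$

Start with $c_0=1$, any $G_0\ne0$ with $\|G_0\|_\infty<1/2$, and a large $k_0$. Given stage $n$, define $h_n$ by $h_n\circ f_n=f_nG_n$ on $J$, and by $h_n=0$ outside $f_n(J)$. On $J$, put
$$G_{n+1}:=\frac{h_n(f_n+f_{n+1})-h_n(f_n)}{f_{n+1}}=\int_0^1h_n'(f_n+tf_{n+1})\,dt.\tag{3.2}$$
For fixed $k_{n+1}$ and $c_{n+1}\to0$, this converges in $C^2(J)$ to $h_n'(f_n)=G_n-G_n'/k_n$. The limit does not depend on $k_{n+1}$, and its supremum norm is below $1/2$ by (a).

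Choose $k_{n+1}$ so that this limit satisfies (a)–(c) at stage $n+1$. Then take $c_{n+1}\le2^{-n}$ so small that:

- $G_{n+1}$ itself satisfies (a)–(c);
- $f_n(y_+)+f_{n+1}(y_+)$ lies strictly below the support of $h_n$;
- the slope of the chord of $\varphi$ over the gap between $J_n$ and $J_{n+1}$ lies strictly between the slopes of $\varphi$ at the two ends of the gap.

The last requirement can be met because of (c). The second, together with (3.2), makes $G_{n+1}$ vanish near both ends of $J$. This completes the induction.

*Step 2: a nonstrict pair.* By the chord condition, we can fill the gaps and extend $\varphi$ to the left so that $\varphi\in C^2[0,1)$, $\varphi'<0<\varphi''$ and
$$\varphi(y_-)+\varphi(\psi(y_-))<\varphi(0)<\infty.$$
Then $\varphi$ is a generator and $0<u_*<y_-$. The function $\delta$ is $C^2$ on $[u_*,1)$ with positive derivative.

Put $\chi:=0$ on the gaps and on $[\delta(y_-),y_-]$. For $u\ge\max J_n$, the second requirement above places $\delta(u)$ to the right of the support of $\chi|_{J_n}$. Hence all three terms in (3.1) vanish if $u$ lies in a gap, and (3.1) reduces to (3.2) if $u\in J_n$. So (3.1) holds on $[y_-,1)$.

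On $[u_*,y_-]$, the difference $(u\wedge\psi(u))-\delta(u)$ is bounded away from zero. Equation (3.1) therefore extends $\chi$, in finitely many steps, to a $C^2$ function on $[0,1)$.

By (a), (b) and the compactness of $[0,y_-]$, the function $\tilde\varphi:=\varphi+\varepsilon\chi$ is a generator for small $\varepsilon>0$. It has the same section $\delta$ by (3.1), and it is not proportional to $\varphi$ on $J$.

*Step 3: a strict pair.* Let
$$\omega(u):=\exp\int_{u_*}^u|\psi''/\psi'|,\qquad W(u):=\int_0^u\omega.$$
Both $\omega$ and $\omega/\psi'$ are nondecreasing, so $W$ and $W\circ\psi^{-1}$ are convex. Choose $u_1>u_*$ so close to $u_*$ that $v_1:=\delta(u_1)<y_-$ and
$$v_1\,\omega(u_1)/W(u_1)\le\delta'(u_1).\tag{3.3}$$
Define $\hat\delta:=v_1W/W(u_1)$ on $[0,u_1]$ and $\hat\delta:=\delta$ on $[u_1,1]$.

The maps $\xi:=\hat\delta^{-1}$ and $\zeta:=\psi\circ\xi$ are increasing and concave on $[0,v_1]$. They vanish at zero and exceed $v_1$ at $v_1$. Hence there is $\lambda>1$ with $\xi(v)\wedge\zeta(v)\ge\lambda v$ on $[0,v_1]$.

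Keep $\varphi$ on $[v_1,1]$, where it satisfies
$$\varphi=\varphi\circ\xi+\varphi\circ\zeta.\tag{3.4}$$
Redefine it by (3.4) on the intervals $[\lambda^{-j-1}v_1,\lambda^{-j}v_1)$, successively for $j=0,1,\dots$ If $\varphi$ is convex and decreasing on $[\lambda^{-j}v_1,1]$, then (3.4) makes it so on $[\lambda^{-j-1}v_1,v_1]$. By (3.3), its left derivative at $v_1$ is at most its right derivative there. By induction, the new $\varphi$ is a generator. It is strict, since (3.4) gives $\varphi(0+)=2\varphi(0+)$.

Modify $\tilde\varphi$ in the same way. Both copulas now have section $\hat\delta$. They are distinct, because neither generator was changed on $J$. ∎

Some smoothness of the curve is needed in Theorem 3.1.

**Example 3.2.** Suppose that the laws of $X$ and $Y$ are mutually singular. As $\varphi$ is locally bi-Lipschitz on $(0,1)$, the measures $da$ and $db$ are mutually singular too. The two terms in (2.3) then vanish separately, and left-continuity shows that (2.1) implies (2.2).

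Now let $X$ be uniform and let $F_Y$ be Minkowski's question mark function. This function is strictly increasing and singular (Salem, 1943), and $1-F_Y(1-1/n)=2^{1-n}$. Condition 1 of Corollary 2.5 holds. Hence any two Archimedean copulas that agree on the graph of this one function agree everywhere.

## 4 Discussion

With known margins, an Archimedean copula can fail to be identified only if the curve $\Psi$, on the scale of the generator, passes through a geometric progression whose ratio solves $\rho^p+\rho^q=1$. Many pairs of margins exclude this for every generator. For those margins the usual slope condition can be dropped, provided that the cause of failure is recorded.

Theorem 2.4 decides the question for each individual copula, strict or not. The necessary and sufficient conditions on the margins alone, Theorems 2.6 and 2.8, concern the strict class. For the nonstrict class we have only the sufficient conditions on the margins in Corollary 2.5. We have also assumed a common support, and have not considered unknown margins or estimation. Example 2.10, where the non-identified parameters are dense, suggests that the attainable precision will depend strongly on the margins.

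## A Appendix

The following is a special case of a lemma of Shanbhag (1977). We include a proof for completeness.

**Lemma A.1.** *Let $(p,q)$ be a type. If a positive sequence $(x_n)_{n\ge0}$ satisfies $x_n=x_{n+p}+x_{n+q}$ for all $n$, then $x_n=x_0\rho^n$.*

*Proof.* The series $\sum x_nw^n$ is a nonzero rational function that vanishes at infinity. Its poles are reciprocals of roots of $z^p+z^q=1$, with at most the same multiplicities. By Pringsheim's theorem, the radius of convergence of a series with nonnegative coefficients is a singular point. The only positive root is $\rho$, and it is simple. So the radius is $1/\rho$, and only roots with $|z|\le\rho$ contribute.

For such a root, $1\le|z|^p+|z|^q\le1$. This forces $z^p=\rho^p$ and $z^q=\rho^q$, and hence $z=\rho$ because $p$ and $q$ are coprime. The series is therefore $x_0/(1-\rho w)$. ∎
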